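# A Direct Proof of the Controller Synthesis Theorem for Bilinear Neural Feedback Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an elementary proof of a theorem of Shah and Cortés on discrete-time bilinear systems with well-posed implicit neural networks in the loop. For activations slope-restricted on $[\alpha,\beta]$ with $\alpha\beta<0$, the theorem turns any solution of two linear matrix inequalities into a well-posed, locally exponentially stabilizing controller with an invariant ellipsoid. We evaluate each inequality on one explicit vector. This replaces the Schur complements, the dualization lemma, the S-procedure and the full-block multiplier theorem of the original proof. A short contraction argument then solves the implicit controller equation. The same proof covers $\alpha\beta=0$, $\alpha<\beta$, which includes ReLU, once the zero rows and columns of the first inequality are deleted.

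## I. Introduction

Learning a control system that is not affine in the input often produces a bilinear model with neural networks among its terms. Such a model is called a bilinear neural feedback loop (NFL). Shah and Cortés [1, Thm. 4.5] showed that two linear matrix inequalities (LMIs) suffice to design a locally stabilizing controller for it. Their LMIs involve the inverses of the Lyapunov matrix and of the multipliers, while stability is expressed through those matrices themselves. The work in the proof is to pass from one description to the other. This paper does so by a single substitution.

*Literature Review:* The proof in [1] connects the first LMI to a dual quadratic inequality by two Schur complements. It then invokes the dualization lemma and the full-block multiplier theorem [3, Lemma A.1 and Thm. 2]. A second dualization and the S-procedure [4] handle the second LMI. We know of no other proof of the theorem. The closest earlier result is [2, Thm. 4], which treats bilinear systems without networks by the same steps. Dualization also appears in the sum-of-squares design [5], and [6] surveys this line of work. The quadratic constraints used below come from [2] for the bilinear terms and from [7] for the activations.

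Well-posedness of implicit networks is certified by Perron–Frobenius conditions in [8], [9], and by an LMI with a diagonal multiplier in [10]. As in [10], we extract it from an LMI imposed for another purpose. Our fixed-point argument is a static version of the classical loop transformation and incremental small-gain argument, cf. [11]. Our substitution combines the usual congruence by the inverse Lyapunov matrix [12] with the change of variables behind the dualization lemma. The observation made here is that, when applied before any Schur complement is taken, these give the dissipation inequality through an exact identity.

*Statement of Contributions:* We prove [1, Thm. 4.5] under its original hypotheses, with the same LMIs, gains and region of attraction. Beyond basic matrix algebra, we use only the Cauchy–Schwarz inequality, the intermediate value theorem and Banach's fixed-point theorem. We prove well-posedness both for the uncertain linear loop and, on the region of interest, for the nonlinear controller equation. We also prove the reduced LMI condition for $\alpha=0$ that [1] describes in a remark. The model, the controller and the LMIs are those of [1]. The auxiliary facts we need about them are verified here.

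## II. Preliminaries

We write $\operatorname{vec}[\cdot]$ for vertical stacking, $\operatorname{diag}[\cdot]$ for a block-diagonal matrix, and $\operatorname{diag}_l(X)$ for $l$ diagonal copies of $X$. The symbol $\otimes$ is the Kronecker product, $e_i$ is the $i$th basis vector of $\mathbb R^l$, and $\|\cdot\|$ is the Euclidean norm. A block marked $\star$ is determined by symmetry. References to [1] use the numbering of its arXiv version.

### A. Implicit Neural Networks

An implicit neural network (INN) [8] maps $u$ to $Hs+Ju+b_y$, where
$$s=\xi(Fs+Gu+b_x)$$
and the activation $\xi:\mathbb R\to\mathbb R$ acts entrywise. The INN is *well-posed* if each $u$ determines exactly one $s$.

### B. Quadratic Constraints and Neural Network Activations

The activation is *slope-restricted on* $[\alpha,\beta]$ if all its difference quotients lie in $[\alpha,\beta]$. For continuous, piecewise smooth $\xi$, this is the derivative bound used in [1]. Given a quadratic form $\sigma$, a map $\Theta$ satisfies the *incremental quadratic constraint* defined by $\sigma$ if
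$$\sigma\big(\Theta(p)-\Theta(p'),\,p-p'\big)\ge0\quad\text{for all }p,p'.\tag{1}$$

### C. Robust Control

A linear fractional representation (LFR) with uncertainty set $\mathbf\Delta$ is a system
$$z^+=Az+Bq,\qquad p=Cz+Dq,\qquad q=\Delta p,\quad\Delta\in\mathbf\Delta,\tag{2}$$
where $\Delta$ may change at every step. It is *well-posed* if $I-D\Delta$ is invertible for every $\Delta\in\mathbf\Delta$.

## III. Problem Formulation

The plant has state $z\in\mathbb R^l$, input $u\in\mathbb R^m$ and dynamics
$$z^+=A_0z+B_0u+\tilde D(z\otimes u)+\phi(u)+\Psi(u)z.\tag{3}$$
The map $\phi$ and the columns $\psi_1,\dots,\psi_l$ of $\Psi$ are well-posed INNs,
$$\begin{aligned}
\phi(u)&=H^\phi s^\phi+J^\phi u+b_y^\phi,& s^\phi&=\xi(F^\phi s^\phi+G^\phi u+b_x^\phi)\in\mathbb R^{k_\phi},\\
\psi_i(u)&=H_i^\psi s_i^\psi+J_i^\psi u+b_y^i,& s_i^\psi&=\xi(F_i^\psi s_i^\psi+G_i^\psi u+b_x^i)\in\mathbb R^{k_\psi}.
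\end{aligned}$$
Their activation is slope-restricted on $[\alpha,\beta]$, with $\alpha<\beta$. Fix an equilibrium pair $(z_*,u_*)$. The region of interest is $z_*+\mathcal Z$, where
$$\mathcal Z=\{z: r(z)\ge0\},\qquad r(z)=\begin{bmatrix}z\\1\end{bmatrix}^T\Pi_z\begin{bmatrix}z\\1\end{bmatrix},\qquad \Pi_z=\begin{bmatrix}Q_z&S_z\\S_z^T&R_z\end{bmatrix},$$
with $Q_z\prec0$ and $R_z>0$. We denote the corresponding blocks of $\Pi_z^{-1}$ by $\tilde Q_z,\tilde S_z,\tilde R_z$.

As the statement in [1] presupposes, $\Pi_z$ and $\tilde Q_z$ are invertible. If $\Pi_z\operatorname{vec}[y,t]=0$, pairing with $\operatorname{vec}[y,-t]$ gives $y^TQ_zy=R_zt^2$, so $y=0$ and $t=0$. If $\tilde Q_za=0$, then $\operatorname{vec}[a,0]=\Pi_z\operatorname{vec}[0,t]$ for some $t$, so $t=0$ and $a=0$.

**Problem:** Find a static state feedback that equals $u_*$ at $z_*$, makes $z_*$ locally exponentially stable, and keeps nearby trajectories in $z_*+\mathcal Z$.

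## IV. Controller Design

Sections IV-A and IV-B rebuild the objects of [1] that appear in the theorem. The new argument is in Section IV-C.

### A. LFR Reformulation

Let $s^\psi$, $G^\psi$ and $b_x^\psi$ be the vertical stacks of the $s_i^\psi$, $G_i^\psi$ and $b_x^i$. Set
$$\begin{gathered}
F^\psi=\operatorname{diag}[F_1^\psi,\dots,F_l^\psi],\qquad J^\psi=[J_1^\psi\ \cdots\ J_l^\psi],\qquad B_y^\psi=[b_y^1\ \cdots\ b_y^l],\\
H^\psi=[e_1^T\otimes H_1^\psi\ \cdots\ e_l^T\otimes H_l^\psi],\qquad W(z)=\operatorname{diag}_l(z\otimes I_{k_\psi}).
\end{gathered}$$
Since $H^\psi W(z)s^\psi=\sum_iz_iH_i^\psi s_i^\psi$, equation (3) reads
$$z^+=(A_0+B_y^\psi)z+(B_0+J^\phi)u+(\tilde D+J^\psi)(z\otimes u)+H^\psi W(z)s^\psi+H^\phi s^\phi+b_y^\phi.\tag{4}$$
For $j\in\{\phi,\psi\}$, let $s_*^j$ be the network state at $u_*$, and put $v_*^j=F^js_*^j+G^ju_*+b_x^j$.

From now on, $z,u,s^\phi,s^\psi$ denote deviations from their equilibrium values. Define $\mathcal A,\mathcal B,\mathcal H$ by
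$$\begin{aligned}
\mathcal Az&=(A_0+B_y^\psi)z+(\tilde D+J^\psi)(z\otimes u_*)+H^\psi W(z)s_*^\psi,\\
\mathcal B&=B_0+J^\phi+(\tilde D+J^\psi)(z_*\otimes I_m),\\
\mathcal H&=[\,\tilde D+J^\psi\mid H^\psi\mid H^\phi\mid H^\psi W(z_*)\,].
\end{aligned}$$
For vectors $q=\operatorname{vec}[w_u,w_\psi,s^\phi,s^\psi]$ and $p=\operatorname{vec}[p_1,\dots,p_4]$, define
$$\mathcal G=\begin{bmatrix}I\\0\\G^\phi\\G^\psi\end{bmatrix},\qquad
\mathcal Fq=\begin{bmatrix}0\\s^\psi\\F^\phi s^\phi\\F^\psi s^\psi\end{bmatrix},\qquad
\Theta_z(p)=\begin{bmatrix}z\otimes p_1\\W(z)p_2\\\xi(p_3+v_*^\phi)-\xi(v_*^\phi)\\\xi(p_4+v_*^\psi)-\xi(v_*^\psi)\end{bmatrix}.$$
The vector $q$ has length $m_c=lm+l^2k_\psi+k_\phi+lk_\psi$, and $\Theta_z(0)=0$.

**Lemma 4.1** *(Plant in Feedback Form):* For each $(z,u)$, exactly one $q$ satisfies $q=\Theta_z(\mathcal Gu+\mathcal Fq)$. The next state of the plant is $z^+=\mathcal Az+\mathcal Bu+\mathcal Hq$.

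*Proof:* The last two block rows of the equation for $q$ are the shifted INN equations. Their only solutions are the shifted network states. The first two rows then give $w_u=z\otimes u$ and $w_\psi=W(z)s^\psi$. Subtract from (4) its value at the equilibrium. Each of the two bilinear terms $\mu$ expands as
$$\mu(z_*+z,y_*+y)-\mu(z_*,y_*)=\mu(z,y_*)+\mu(z_*,y)+\mu(z,y).$$
Collecting terms gives $\mathcal A$, $\mathcal B$ and $\mathcal H$. ∎

The controller has gains $K_z$ and $K=[K_u\mid K_{w_\psi}\mid K_\phi\mid K_\psi]$. It is defined implicitly by
$$u=K_zz+Kq,\qquad q=\Theta_z(\mathcal Gu+\mathcal Fq).\tag{5}$$
Eliminating $w_u$ and $w_\psi$ gives [1, (19)]. Eliminating $u$ instead gives the closed loop
$$z^+=Az+Bq,\qquad q=\Theta_z(Cz+Dq),\tag{6}$$
where
$$A=\mathcal A+\mathcal BK_z,\qquad B=\mathcal H+\mathcal BK,\qquad C=\mathcal GK_z,\qquad D=\mathcal F+\mathcal GK.$$
These are the matrices of [1, (20)], to which the theorem refers. (In [1, (14a)], $F^\psi$ is misprinted one column to the left.)

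### B. Uncertainty Set Description

Take positive definite matrices $\Lambda_m,\Lambda_{k_\psi}$ and positive definite diagonal matrices $T_{k_\phi},T_{lk_\psi}$, with sizes given by the subscripts. For a matrix $X$ and a scalar $c$, write
$$\Omega(X,c)=\operatorname{diag}\big[X\otimes\Lambda_m,\ \operatorname{diag}_l(X\otimes\Lambda_{k_\psi}),\ cT_{k_\phi},\ cT_{lk_\psi}\big].$$
Define $\tilde\Omega$ in the same way from the inverses $\tilde\Lambda_m,\tilde\Lambda_{k_\psi},\tilde T_{k_\phi},\tilde T_{lk_\psi}$, and $\Omega_I$ from four identity matrices. The multiplier and its quadratic form are
$$\Pi=\begin{bmatrix}Q&S\\S^T&R\end{bmatrix}=\begin{bmatrix}\Omega(Q_z,-2)&\Omega(S_z,\alpha+\beta)\\\star&\Omega(R_z,-2\alpha\beta)\end{bmatrix},\qquad
\sigma(q,p)=\begin{bmatrix}q\\p\end{bmatrix}^T\Pi\begin{bmatrix}q\\p\end{bmatrix}.$$
Note that $Q\prec0$. We use the uncertainty set
$$\mathbf\Delta=\{\Delta:\ \sigma(\Delta p,p)\ge0\text{ for all }p\}.\tag{7}$$
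The set $\mathbf\Delta_c$ of [1] imposes this inequality for a whole family of multipliers, in which the matrices $T$ are positive multiples of the identity. Hence $\mathbf\Delta_c\subseteq\mathbf\Delta$ for every multiplier allowed in [1, Thm. 4.5].

**Lemma 4.2** *(Multiplier Properties):* For $z\in\mathcal Z$, the map $\Theta_z$ satisfies (1). Moreover,
$$\Pi^{-1}=\begin{bmatrix}\tilde Q&\tilde S\\\tilde S^T&\tilde R\end{bmatrix}:=\begin{bmatrix}\tilde\Omega(\tilde Q_z,c_Q)&\tilde\Omega(\tilde S_z,c_S)\\\star&\tilde\Omega(\tilde R_z,c_R)\end{bmatrix},\qquad (c_Q,c_S,c_R)=\frac{(2\alpha\beta,\ \alpha+\beta,\ 2)}{(\alpha-\beta)^2}.$$

*Proof:* The left side of (1) is a sum over channels. A bilinear channel with weight $\Lambda$ and input increment $y$ has output increment $z\otimes y$. It contributes $r(z)\,y^T\Lambda y\ge0$. A neuron with weight $\tau>0$ and input increment $\delta$ has output increment $\theta\delta$ for some $\theta\in[\alpha,\beta]$. It contributes $2\tau(\theta-\alpha)(\beta-\theta)\delta^2\ge0$.

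For the inverse, multiply blockwise using $\Omega(X,c)\tilde\Omega(Y,d)=\Omega_I(XY,cd)$. Since $\Omega_I$ is linear in $(X,c)$, the claim reduces to $\Pi_z\Pi_z^{-1}=I$ and
$$\begin{bmatrix}-2&\alpha+\beta\\\alpha+\beta&-2\alpha\beta\end{bmatrix}\begin{bmatrix}2\alpha\beta&\alpha+\beta\\\alpha+\beta&2\end{bmatrix}=(\alpha-\beta)^2I.\qquad∎$$

### C. Controller Synthesis

The decision variables are a symmetric $P\in\mathbb R^{l\times l}$, the four inverse weights, a scalar $\nu$, and matrices $L_z\in\mathbb R^{m\times l}$ and $L=[L_u\mid L_{w_\psi}\mid L_\phi\mid L_\psi]\in\mathbb R^{m\times m_c}$. Put
$$S_L=\tilde\Omega(\tilde Q_z,1),\qquad S_R=\Omega_I(\tilde Q_z^{-1}\tilde S_z,c_S),\qquad Q_R=\Omega_I(I_l,c_Q).$$
Then $S_L$ is invertible, $S_LS_R=\tilde S$ and $S_LQ_R=\tilde Q$. Also put
$$X_{AP}=\mathcal AP+\mathcal BL_z,\quad X_{CP}=\mathcal GL_z,\quad X_{BL}=\mathcal HS_L+\mathcal BL,\quad X_{DL}=\mathcal FS_L+\mathcal GL.$$

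**Theorem 4.3** *(Synthesis Theorem of Shah and Cortés [1, Thm. 4.5]):* In the setting of Section III, let $\alpha\beta<0$. Suppose that $P,\tilde\Lambda_m,\tilde\Lambda_{k_\psi}\succ0$, diagonal $\tilde T_{k_\phi},\tilde T_{lk_\psi}\succ0$, $\nu>0$, $L_z$ and $L$ satisfy
$$\mathcal M:=\begin{bmatrix}
P&-X_{BL}S_R&X_{AP}&X_{BL}Q_R\\
\star&\tilde R-X_{DL}S_R-(X_{DL}S_R)^T&X_{CP}&X_{DL}Q_R\\
\star&\star&P&0\\
\star&\star&\star&-\tilde Q
\end{bmatrix}\succ0\tag{8}$$
and
$$\begin{bmatrix}P+\nu\tilde Q_z&-\nu\tilde S_z\\\star&\nu\tilde R_z-1\end{bmatrix}\preceq0.\tag{9}$$
Set $K_z=L_zP^{-1}$, $K=LS_L^{-1}$, $V(z)=z^TP^{-1}z$ and $\mathcal Z_{ROA}=\{z:V(z)\le1\}$. Then:

1. $\mathcal Z_{ROA}\subseteq\mathcal Z$.
2. The LFR (2) with uncertainty set (7) is well-posed. The controller equation (5) has exactly one solution for each $z\in\mathcal Z$, and this solution is zero at $z=0$.
3. For both this LFR and the nonlinear closed loop (6), the set $\mathcal Z_{ROA}$ is forward invariant. There is $\rho\in(0,1)$ such that every trajectory starting in it satisfies
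$$\|z(t)\|^2\le\frac{\lambda_{\max}(P)}{\lambda_{\min}(P)}\,\rho^t\,\|z(0)\|^2,\qquad t=0,1,2,\dots$$

*Proof:* **Step 1: the first LMI is a dissipation inequality.** By the choice of gains, $X_{AP}=AP$, $X_{CP}=CP$, $X_{BL}=BS_L$ and $X_{DL}=DS_L$. So, for $x=\operatorname{vec}[x_1,x_2,x_3,x_4]$,
$$x^T\mathcal Mx=x_1^TPx_1+x_2^T\tilde Rx_2+x_3^TPx_3-x_4^T\tilde Qx_4
+2\begin{bmatrix}x_1\\x_2\end{bmatrix}^T\begin{bmatrix}A&B\\C&D\end{bmatrix}\begin{bmatrix}Px_3\\\tilde Qx_4-\tilde Sx_2\end{bmatrix}.$$
Take arbitrary $z$ and $q$, and put $z^+=Az+Bq$ and $p=Cz+Dq$. Let $\operatorname{vec}[a,b]=\Pi\operatorname{vec}[q,p]$, so that
$$q=\tilde Qa+\tilde Sb,\qquad p=\tilde S^Ta+\tilde Rb.$$
Choose
$$x=\operatorname{vec}\big[-P^{-1}z^+,\ -b,\ P^{-1}z,\ a\big].$$
The rightmost vector in the expansion is now $\operatorname{vec}[z,q]$. Therefore
$$\begin{aligned}
x^T\mathcal Mx&=V(z^+)+b^T\tilde Rb+V(z)-a^T\tilde Qa-2V(z^+)-2b^Tp\\
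&=V(z)-V(z^+)-\big(a^T\tilde Qa+2a^T\tilde Sb+b^T\tilde Rb\big)\\
&=V(z)-V(z^+)-\sigma(q,p).
\end{aligned}\tag{10}$$
If $x=0$, then $z=0$ and $q=\tilde Qa+\tilde Sb=0$. By (8), the expression (10) is thus a positive definite quadratic form in $(z,q)$. Hence there is $\epsilon\in(0,1)$ with
$$V(z^+)+\sigma(q,p)\le(1-\epsilon)V(z)-\epsilon\|q\|^2\quad\text{for all }z,q.\tag{11}$$

**Step 2: the second LMI gives the inclusion.** Let $z\notin\mathcal Z$. Since $r(0)>0>r(z)$, there is $\theta\in(0,1)$ such that $y=\theta z$ satisfies $r(y)=0$. This time let $\operatorname{vec}[a,b]=\Pi_z\operatorname{vec}[y,1]$, a nonzero vector. Then $a^Ty+b=r(y)=0$, so $b=-a^Ty$ and $a\ne0$. Evaluating (9) on $\operatorname{vec}[a,-b]$ gives
$$a^TPa-b^2+\nu\,r(y)\le0.$$
By the Cauchy–Schwarz inequality,
$$0<a^TPa\le b^2=(a^Ty)^2\le(a^TPa)\,V(y).$$
So $V(y)\ge1$, and $V(z)=V(y)/\theta^2>1$. This proves assertion 1.

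**Step 3: well-posedness.** Setting $z=0$ in (11) gives
$$\sigma(h,Dh)\le-\epsilon\|h\|^2\quad\text{for all }h\in\mathbb R^{m_c}.\tag{12}$$
Suppose $p=D\Delta p$ with $\Delta\in\mathbf\Delta$, and put $h=\Delta p$. Then $p=Dh$, and $\sigma(h,Dh)\ge0$ by (7). So $h=0$ and $p=0$. Thus $I-D\Delta$ is invertible.

Now fix $z\in\mathcal Z$. Solutions of (5) correspond one-to-one to fixed points of $f(q)=\Theta_z(Cz+Dq)$. Since $Q\prec0$, the formula $|y|^2=-y^TQy$ defines a norm. With $E=Q^{-1}SD$, completing the square gives
$$\sigma(g,Dh)=-|g+Eh|^2+(Dh)^T(R-S^TQ^{-1}S)Dh,$$
where the last term does not depend on $g$. For any $q,q'$, take $h=q-q'$ and $g=f(q)-f(q')$. Lemma 4.2 gives $\sigma(g,Dh)\ge0$. Subtracting (12) and writing $N=I+E$, we obtain
$$|g+Eh|^2\le|Nh|^2-\epsilon\|h\|^2.\tag{13}$$
Since $h$ is arbitrary, (13) shows that $N$ is invertible. The map
$$\Gamma(q)=N^{-1}\big(f(q)+Eq\big)$$
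has the same fixed points as $f$. Choose $\kappa\in(0,1)$ with $\kappa|Nh|^2\le\epsilon\|h\|^2$ for all $h$. Then (13) yields
$$\big|N\big(\Gamma(q)-\Gamma(q')\big)\big|^2\le(1-\kappa)\,|N(q-q')|^2.$$
So $\Gamma$ is a contraction of $\mathbb R^{m_c}$ in the norm $|N\cdot|$. By Banach's theorem, it has exactly one fixed point. At $z=0$ this point is $q=0$, which gives $u=0$. This proves assertion 2.

**Step 4: invariance and decay.** Let $z\in\mathcal Z_{ROA}$. By Steps 2 and 3, $z\in\mathcal Z$ and both systems have a unique next state. In both, $\sigma(q,p)\ge0$. For the LFR this is (7), and for (6) it is Lemma 4.2 with $p'=0$. Hence (11) gives $V(z^+)\le\rho V(z)$ with $\rho=1-\epsilon$, and in particular $z^+\in\mathcal Z_{ROA}$. By induction, $V(z(t))\le\rho^tV(z(0))$. Assertion 3 follows from $\lambda_{\min}(P)V(z)\le\|z\|^2\le\lambda_{\max}(P)V(z)$. ∎

The proof never inverts $\tilde Q$. It therefore also applies when $\alpha\beta=0$, as for ReLU. In that case $c_Q=0$, so the last $k=k_\phi+lk_\psi$ rows and columns of $\tilde Q$ and of $\mathcal M$ vanish.

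**Corollary 4.4** *(The Case $\alpha\beta=0$):* Let $\alpha<\beta$ and $\alpha\beta=0$. Replace (8) by the requirement that $\mathcal M$ be positive definite after its last $k$ rows and columns are deleted. Under the remaining hypotheses of Theorem 4.3, all its conclusions hold.

*Proof:* Identity (10) is unchanged. Its left side is nonnegative, and it vanishes only if $z=0$, $b=0$ and $a$ is supported on its last $k$ entries. In that event $q=\tilde Qa+\tilde Sb=0$. So (11) still holds, and Steps 2–4 use (8) only through (11). ∎

**Remark 4.5** *(Comparison with the Original Proof):* Identity (10) takes the place of both Schur complements and the first dualization. With the first paragraph of Step 3 and Step 4, it also replaces [3, Thm. 2]. Step 2 replaces the second dualization and the S-procedure, and works directly with the non-strict inequality (9).

The contraction is needed only for the nonlinear equation (5). In [1], solvability of (5) is inferred from well-posedness of the LFR. The matrix $\Delta$ that represents the activations depends on the unknown $q$, so existence of a solution calls for a further argument. Step 3 supplies it, and shows that the iteration $q\mapsto\Gamma(q)$ converges geometrically to the solution from any initial guess. •

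## V. Conclusions

We have proved the synthesis theorem of [1] by evaluating each of its two LMIs on an explicit vector. The first evaluation gives a strict dissipation inequality, from which exponential decay and well-posedness follow. The second places the Lyapunov ellipsoid inside the region of interest. After the zero rows and columns of the first LMI are removed, the same argument covers ReLU networks.

## References

[1] D. Shah and J. Cortés, "Controller design for bilinear neural feedback loops," arXiv:2505.24106, 2025.

[2] R. Strässer, J. Berberich, and F. Allgöwer, "Control of bilinear systems using gain-scheduling: Stability and performance guarantees," in *IEEE Conf. on Decision and Control*, pp. 4674–4681, 2023.

[3] C. W. Scherer, "LPV control and full block multipliers," *Automatica*, vol. 37, no. 3, pp. 361–375, 2001.

[4] C. Scherer and S. Weiland, *Linear Matrix Inequalities in Control*. Lecture notes, Dutch Institute for Systems and Control, 2000.

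[5] R. Strässer, J. Berberich, and F. Allgöwer, "Koopman-based control using sum-of-squares optimization: Improved stability guarantees and data efficiency," arXiv:2411.03875, 2024.

[6] Y. Sattar, Y. Jedra, R. Strässer, F. Allgöwer, M. Fazel, and S. Dean, "Learning and control beyond linearity: Towards a non-asymptotic theory for bilinear systems," arXiv:2609.22338, 2026.

[7] M. Fazlyab, A. Robey, H. Hassani, M. Morari, and G. Pappas, "Efficient and accurate estimation of Lipschitz constants for deep neural networks," *Advances in Neural Information Processing Systems*, vol. 32, 2019.

[8] L. El Ghaoui, F. Gu, B. Travacca, A. Askari, and A. Tsai, "Implicit deep learning," *SIAM Journal on Mathematics of Data Science*, vol. 3, no. 3, pp. 930–958, 2021.

[9] G. C. Calafiore and L. El Ghaoui, "Implicit neural networks as static controllers: Certificates and performance separation," arXiv:2607.11122, 2026.

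[10] M. Revay, R. Wang, and I. R. Manchester, "Lipschitz bounded equilibrium networks," arXiv:2010.01732, 2020.

[11] G. Zames, "On the input-output stability of time-varying nonlinear feedback systems, Part I," *IEEE Transactions on Automatic Control*, vol. 11, no. 2, pp. 228–238, 1966.

[12] S. Boyd, L. El Ghaoui, E. Feron, and V. Balakrishnan, *Linear Matrix Inequalities in System and Control Theory*. SIAM, 1994.
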